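# Optimal Geometric Losses: How Close Can a Loss Be to the Wasserstein Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the excess risk of a loss can follow the squared Wasserstein distance. On $[0,1]^d$, there is a loss whose excess risk is at most $W_2^2$ and at least a multiple of $\zeta(W_1)$ if and only if
$$\sum_{j\ge1} j\,\sup_{0<r\le 2^{-j}}\frac{\zeta(r)}{r^2}<\infty .$$
In particular, no Bregman divergence lies between multiples of $W_1^2$ and $W_2^2$, even on an interval. Every attainable $\zeta$ is attained by a convex loss generated by a sum of Sinkhorn negentropies. On a grid of side $n$, the smallest distortion of any loss is of order $\log^2 n$, and a sum of $O(\log n)$ Sinkhorn negentropies reaches it. The lower bounds rest on a family of random densities that is closed under the heat flow.

## 1 Introduction

In regression, the squared loss is convex, it is evaluated on one label at a time, and its excess risk is the squared distance to the best prediction. When predicting probability distributions, one would like a loss with the same properties, the distance now being a Wasserstein distance. Such a loss would forgive small displacements of the labels, and a small excess risk would certify that the predicted mass is in the right place.

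Transport costs do not provide one directly. They are not convex once composed with a softmax (Frogner et al., 2015), and their sample gradients are biased (Bellemare et al., 2017). Mensch, Blondel and Peyré (2019) avoid both problems by using transport to define an *entropy*, from which they derive the convex g-logistic loss. They prove that it is calibrated for its own Bregman divergence. This leaves open how much of the Wasserstein geometry such a loss retains, and how much any loss could retain.

We answer both questions. Every loss must give up a squared logarithm. The g-logistic construction, with a suitable cost and summed over scales, gives up no more than is necessary.

**Organization and contributions.**

- We define calibration and stability for an arbitrary loss, and show that $(W_1,W_2)$ is the right pair of distances in which to measure them (§2).
- We construct a multiscale g-logistic loss and bound its excess risk from both sides (§3).
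- We characterize the calibration functions of all stable losses, convex or not. The loss of §3 attains each of them (§4, Theorem 1).
- We find the optimal distortion for ordinal regression and pixel grids, and prove an oracle inequality (§5).

**Notation.** The output space $\mathcal Y$ is the cube $[0,1]^d$ or the grid $\mathcal Y_n=\{0,\frac1n,\dots,1\}^d$, with the Euclidean distance. We write $\mathcal M_1^+(\mathcal Y)$ for probability measures, $\mathcal C(\mathcal Y)$ for continuous functions, and $\langle\alpha,f\rangle=\int f\,d\alpha$. The Wasserstein distances are $W_1\le W_2\le W_\infty$. Constants $K_d$ depend only on $d$.

## 2 Background

### 2.1 Calibration and stability

A *loss* consists of a set of scores $\mathcal F$, a link $\psi:\mathcal F\to\mathcal M_1^+(\mathcal Y)$, and a map $\ell:\mathcal Y\times\mathcal F\to[0,\infty]$ that is Borel in $y$. Its Bayes risk, assumed finite, and its excess risk are
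$$H(\alpha)=\inf_f\langle\alpha,\ell(\cdot,f)\rangle,\qquad \mathcal E(\alpha,f)=\langle\alpha,\ell(\cdot,f)\rangle-H(\alpha).$$
The function $H$ is concave. This setting covers composite losses and proper scoring rules (Gneiting and Raftery, 2007). For the latter, $\mathcal E$ is a Bregman divergence.

Let $\zeta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\zeta(0)=0$. We call a loss

- **$\zeta$-calibrated** if $\mathcal E(\alpha,f)\ge\zeta\big(W_1(\alpha,\psi(f))\big)$ for all $\alpha$ and $f$;
- **$W_q$-stable** if every $\beta$ has a score $f_\beta$ with $\mathcal E(\alpha,f_\beta)\le W_q(\alpha,\beta)^2$ for all $\alpha$.

The logistic loss on a grid is calibrated but not stable. The squared loss on the mean is stable but not calibrated for any $\zeta$ that is positive on $(0,\infty)$. We ask for both properties, with $q=2$. Tightening either distance costs a power of $r$.

**Proposition 1 (Choice of the distances).** *Let $\mathcal Y=[0,1]^d$.*

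*(a) If a loss is $\zeta$-calibrated with $W_p$ in place of $W_1$, where $1\le p<\infty$, then $\zeta(r)=O(r^{2p})$ as $r\to0$.*

*(b) If a loss is $\zeta$-calibrated and $W_q$-stable, where $1\le q<2$, then $\zeta(r)=O(r^{1+2/q})$.*

Part (a) is in essence an observation of Bao and Takatsu (2024). All proofs are in Appendix A.

### 2.2 Sinkhorn negentropy and the g-logistic loss

Let $C$ be a symmetric Lipschitz cost on a compact set, vanishing on the diagonal, such that $k=e^{-C/2}$ is a positive definite universal kernel. The Sinkhorn negentropy is
$$\Omega(\beta)=-\min_\pi\Big\{\tfrac12\langle\pi,C\rangle+\mathrm{KL}(\pi\,|\,\beta\otimes\beta)\Big\},$$
where $\pi$ ranges over couplings of $\beta$ with itself. We use the following results of Feydy et al. (2019). The function $\Omega$ is weak$^\star$ continuous, strictly convex and differentiable. There is a unique positive continuous $b_\beta$ with
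$$b_\beta(x)=\int\frac{k(x,y)}{b_\beta(y)}\,d\beta(y),\tag{1}$$
and $\nabla\Omega(\beta)=2\log b_\beta$, $\Omega(\beta)=2\langle\beta,\log b_\beta\rangle$. The Bregman divergence of $\Omega$ is therefore
$$D(\alpha,\beta)=2\langle\alpha,\log(b_\alpha/b_\beta)\rangle .$$

The g-logistic loss is the Fenchel–Young loss (Blondel et al., 2020) of $\Omega$. Its scores are the functions $f\in\mathcal C(\mathcal Y)$, and
$$\ell(y,f)=\Omega^\star(f)-f(y),\qquad \Omega^\star(f)=\max_{\alpha\in\mathcal M_1^+(\mathcal Y)}\ \langle\alpha,f\rangle-\Omega(\alpha).\tag{2}$$
The link $\psi(f)$, called the geometric softmax, is the maximizer.

### 2.3 Kernel and multiscale losses

Comparisons with transport distances have mostly been studied for kernel scores, whose excess risk is a squared maximum mean discrepancy (Vayer and Gribonval, 2023; Modeste and Dombry, 2024). Smooth kernels give stable losses. However, Vayer and Gribonval show that $W_1\le K\,\mathrm{MMD}^\delta$ on a ball forces $\delta\le2/d$, so the calibration exponent is at least $d$.

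Bounding $W_1$ by a sum of discrepancies over scales is classical (see Weed and Bach, 2019). It is also how Wasserstein guarantees are obtained for diffusion models (Oko et al., 2023). We borrow this idea in §3.2. Such arguments lose logarithmic factors, and we know of no earlier result showing that a loss cannot avoid them. Non-embeddability theorems cannot show it, since on the line $W_2$ is a Hilbert distance between quantile functions.

## 3 A multiscale geometric loss

### 3.1 A cost with linear growth

We use a cost that is quadratic at short range and linear at long range:
$$C(x,y)=2|x-y|-2\log(1+|x-y|),\qquad k(x,y)=(1+|x-y|)\,e^{-|x-y|}.$$
This $k$ is a Matérn kernel. Its reproducing space $\mathcal H$ on $\mathbb R^d$ is a Sobolev space, with $\|g\|_{\mathcal H}^2$ proportional to $\int(1+|\omega|^2)^{(d+3)/2}|\hat g|^2$ (Wendland, 2004). Let $\|\phi\|_{\rm mult}$ be the operator norm of $g\mapsto\phi g$ on $\mathcal H$.

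**Proposition 2 (Two-sided bounds at one scale).** *For all compactly supported $\alpha,\beta$ on $\mathbb R^d$ and all multipliers $\phi$ with $\|\phi\|_{\rm mult}\le1$,*
$$\tfrac14\langle\alpha-\beta,\phi\rangle^2\le D(\alpha,\beta)\le14\,W_2(\alpha,\beta)^2 .$$

The left side is a Pinsker inequality in which multipliers replace bounded functions. The proof views $b_\beta$ as a unit vector of $\mathcal H$, as do Séjourné et al. (2019) and Lavenant et al. (2024).

### 3.2 Summing over scales

Let $\Omega_j$ and $D_j$ be the negentropy and divergence of the cost $C(2^jx,2^jy)$. For weights $a_j\ge0$ with $\sum_{j\ge0}a_j=1$, set
$$\Omega_a=\frac1{14}\sum_{j\ge0}a_j4^{-j}\,\Omega_j,\qquad D_a=\frac1{14}\sum_{j\ge0}a_j4^{-j}D_j .$$
The **multiscale g-logistic loss** is (2) with $\Omega=\Omega_a$. It is convex and unconstrained in $f$.

**Proposition 3 (Excess risk of the multiscale loss).** *We have $\mathcal E(\alpha,f)\ge D_a(\alpha,\psi(f))$. The score $f_\beta=\nabla\Omega_a(\beta)$ satisfies $\psi(f_\beta)=\beta$ and*
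$$\mathcal E(\alpha,f_\beta)=D_a(\alpha,\beta)\le W_2(\alpha,\beta)^2 .$$
*Moreover, whenever $a_0,\dots,a_L>0$,*
$$W_1(\alpha,\beta)\le52\sqrt d\,(d+3)\Big[\Big(D_a(\alpha,\beta)\sum_{j\le L}a_j^{-1}\Big)^{1/2}+2^{-L}\Big].\tag{3}$$

The link therefore reaches every distribution, including singular ones. Since the weights sum to one, the sum in (3) is at least $(L+1)^2$. We show next that no loss avoids this factor.

## 4 Optimality among all losses

### 4.1 Attainable calibration functions

**Theorem 1 (Characterization).** *Let $\mathcal Y=[0,1]^d$ with $d\ge1$, and let $\omega_j=\sup_{0<r\le2^{-j}}\zeta(r)/r^2$. The following are equivalent.*

*(i) Some loss is $W_\infty$-stable and $c\zeta$-calibrated for some $c>0$.*

*(ii) For some weights $a$ and some $c>0$, the multiscale g-logistic loss is $W_2$-stable and $c\zeta$-calibrated, and*
$$c\,\zeta\big(W_1(\alpha,\beta)\big)\le D_a(\alpha,\beta)\le W_2(\alpha,\beta)^2\quad\text{for all }\alpha,\beta .$$

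*(iii) $\sum_{j\ge1}j\,\omega_j<\infty$.*

For example, a calibration function that equals
$$\zeta(r)=\frac{r^2}{\log^2(1/r)\,(\log\log(1/r))^{\gamma}}$$
near zero is attainable exactly when $\gamma>1$. Neither $r^2$ nor $r^2/\log^2(1/r)$ is attainable.

The criterion does not depend on the dimension. The equivalence of (i) and (ii) also shows that, up to constants, nothing is gained by dropping convexity, changing the link, or weakening stability from $W_2$ to $W_\infty$.

### 4.2 A cascade closed under the heat flow

The main step is (i) ⇒ (iii). We build a random density that oscillates at $m$ separate frequencies. A translation of size $\tau$ shifts all its phases together, and stability prices this at $\tau^2$. Shifting the phases by the same amounts but with independent signs moves the density by about $m\tau$ in $W_1$. We show that on average a concave Bayes risk charges no more for the second operation than for the first.

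Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry its uniform probability measure. Let $\Lambda\ge32$ be an integer, $\lambda_j=\Lambda^j$, and $U_j=4\lambda_j^{-1}\partial_x$. For a bounded complex sequence $w=(w_p)_{p\ge0}$ and a real trigonometric polynomial $B$ of degree at most $2\lambda_{j-1}$, define
$$R_j(w)B=\frac14\,\mathrm{Re}\Big[e^{i\lambda_jx}\sum_{p\ge0}w_p\,U_j^pB\Big].$$
Given sequences $z=(z_1,\dots,z_L)$ with $\|z_j\|_\infty\le1$, set
$$A_0=1,\qquad \Delta_j=R_j(z_j)A_{j-1},\qquad A_j=A_{j-1}+\Delta_j .\tag{4}$$
Keeping only the terms $p=0$ would give a classical Riesz product (see Zygmund, 2002). The derivative terms make the family closed under the heat flow.

We check in §A.4 that $A_L=A_L[z]$ is a probability density. Let $\alpha[z]$ be its image under the folding map $x\mapsto|x|/\pi$ from $[-\pi,\pi]$ onto an edge of the cube. On the grid $\mathcal Y_n$ we also round to the nearest grid point. Put $\eta=0$ on the cube and $\eta=1/n$ on the grid.

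Let the $\xi_{j,p}$ be independent and uniform on the unit circle. For amplitudes $s\in[0,1]^L$, define
$$\Gamma(s)=\mathbb E\,H\big(\alpha[s_1\xi_1,\dots,s_L\xi_L]\big).$$

**Lemma 1 (Damping is cheap for a stable loss).** *If the loss is $W_\infty$-stable, then for all $s$ and all $t\ge0$,*
$$\Gamma\big((e^{-t\lambda_j^2}s_j)_j\big)-\Gamma(s)\le(\sqrt t+\eta)^2 .$$

**Lemma 2 (Damping is costly for a calibrated loss).** *There are universal choices of $\Lambda$ and $c_0\in(0,1)$ with the following property. Let $I=\{m+1,\dots,2m\}$ with $2m\le L$, and let $0<\tau\le1/\lambda_{2m}$. Let $s$ and $s'$ agree outside $I$, with $s_j=1$ and $s'_j=e^{-\tau^2\lambda_j^2}$ on $I$. If the loss is $\zeta$-calibrated, then*
$$\Gamma(s')-\Gamma(s)\ge\frac{c_0}2\,\zeta\Big(\frac{(c_0m\tau-\eta)_+}2\Big).$$

The bound of Lemma 1 does not grow with the number of levels. One block $I$ then gives the squared logarithm. Disjoint blocks share the same budget, which gives the series in (iii).

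## 5 Applications

### 5.1 Ordinal regression and pixel grids

The experiments of Mensch et al. (2019) use ordered classes and images, which are grids with $d=1$ and $d=2$. Define the *distortion* of a $W_2$-stable loss as the least $\kappa$ such that $W_1(\alpha,\psi(f))^2\le\kappa\,\mathcal E(\alpha,f)$ for all $\alpha$ and $f$.

**Theorem 2 (Optimal distortion on grids).** *Let $n\ge2$. Every $W_2$-stable loss on $\mathcal Y_n$ has distortion at least $c\log^2n$, with $c>0$ universal. The multiscale g-logistic loss with equal weights on $j=0,\dots,\lceil\log_2n\rceil$ has distortion at most $K_d\log^2n$.*

### 5.2 Learning with misspecified supports

Let $(x_i,y_i)_{i\le N}$ be i.i.d. with $N\ge2$, and let $\alpha_x$ be the law of $y$ given $x$. Let $\mathcal B$ be a finite class of predictors $x\mapsto\beta_x$. Take equal weights on $j=0,\dots,\lceil\log_2N\rceil$, and let $\hat\beta$ minimize $\sum_i\ell(y_i,f_{\beta_{x_i}})$ over $\mathcal B$.

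**Proposition 4 (Oracle inequality).** *With probability at least $1-\delta$,*
$$\mathbb E_xW_1(\alpha_x,\hat\beta_x)^2\le K_d\log^2N\,\Big(\min_{\beta\in\mathcal B}\mathbb E_xW_2(\alpha_x,\beta_x)^2+\frac{\log(2|\mathcal B|/\delta)}N\Big).$$

This has the form of the usual bound for least squares. It requires no densities, and the supports of the model and of the data may be disjoint.

## 6 Conclusion

No loss evaluated on single labels has an excess risk between multiples of $W_1^2$ and $W_\infty^2$. Theorem 1 gives the exact size of the gap, and shows that sums of Sinkhorn negentropies are optimal among all losses. We have not determined the best dependence of the constants on $d$, nor studied how to compute the multiscale softmax efficiently.

# Appendix

## A Proofs

### A.1 Choice of the distances: Proof of Proposition 1

We first record what the two properties imply for the Bayes risk. Let
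$$J(\alpha,\beta)=H\big(\tfrac{\alpha+\beta}2\big)-\tfrac12H(\alpha)-\tfrac12H(\beta)=\inf_f\tfrac12\big(\mathcal E(\alpha,f)+\mathcal E(\beta,f)\big).$$
For each $f$, one of $\alpha,\beta$ is at distance at least $W_1(\alpha,\beta)/2$ from $\psi(f)$. Calibration thus gives
$$J(\alpha,\beta)\ge\tfrac12\,\zeta\big(W_1(\alpha,\beta)/2\big).\tag{5}$$
If $\alpha$ is a random measure and $\beta$ is fixed, then $H(\mathbb E\alpha)\le\mathbb E\langle\alpha,\ell(\cdot,f_\beta)\rangle$. Stability thus gives
$$H(\mathbb E\alpha)-\mathbb EH(\alpha)\le\mathbb E\,W_q(\alpha,\beta)^2 .\tag{6}$$

We work on an edge $[0,1]$ of the cube.

(a) Let $\alpha_u=(1-u)\delta_0+u\delta_1$. The concave function $u\mapsto H(\alpha_u)$ is twice differentiable at some $u\in(0,1)$. There $J(\alpha_{u-h},\alpha_{u+h})=O(h^2)$, while the two measures are at $W_p$-distance $(2h)^{1/p}$. Apply (5) with $W_p$.

(b) We may assume $\zeta>0$ on $(0,\infty)$, so that $\psi(f_\beta)=\beta$. Let $\beta$ be uniform on the points $i/2n$, $1\le i\le2n$, grouped into $n$ consecutive pairs. For one pair after another, move the mass of the pair onto one of its two points, chosen at random. This is a martingale with $n$ steps, each of $W_q$-length at most $n^{-1-1/q}$. Its final value $\alpha$ satisfies $W_1(\alpha,\beta)\ge1/4n$. Applying (6) at each step,
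$$\zeta(1/4n)\le\mathbb E\,\mathcal E(\alpha,f_\beta)=H(\beta)-\mathbb EH(\alpha)\le n^{-1-2/q}.\qquad\blacksquare$$

### A.2 Bounds at one scale: Proof of Proposition 2

Formula (1) extends $b_\beta$ to an element of $\mathcal H$ such that $\langle b_\beta,g\rangle_{\mathcal H}=\langle\beta,g/b_\beta\rangle$ for all $g\in\mathcal H$. In particular $\|b_\beta\|_{\mathcal H}=1$. For positive $g\in\mathcal H$, Jensen's inequality gives $\langle\alpha,\log(g/b_\alpha)\rangle\le\log\langle b_\alpha,g\rangle_{\mathcal H}$. Hence
$$D(\alpha,\beta)\ge2\langle\alpha,\log(g/b_\beta)\rangle-2\log\langle b_\alpha,g\rangle_{\mathcal H}.\tag{7}$$

**Lower bound.** We have $\|\phi\|_\infty\le1$, because $k(x,\cdot)$ is an eigenvector of the adjoint of multiplication by $\phi$, with eigenvalue $\phi(x)$. Let $t=\langle\alpha-\beta,\phi\rangle/4\in[-\frac12,\frac12]$ and $g=(1+t\phi)b_\beta$. Then
$$\langle b_\alpha,g\rangle_{\mathcal H}^2\le\|g\|_{\mathcal H}^2\le1+2t\langle\beta,\phi\rangle+t^2 .$$
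Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, (7) yields
$$D(\alpha,\beta)\ge2t\langle\alpha-\beta,\phi\rangle-3t^2=\tfrac5{16}\langle\alpha-\beta,\phi\rangle^2 .$$

**Upper bound.** Put $e=b_\alpha-b_\beta$, $u=\log(b_\alpha/b_\beta)$ and
$$X=\langle\alpha-\beta,u\rangle=\tfrac12\big(D(\alpha,\beta)+D(\beta,\alpha)\big).$$
Taking $g=b_\beta$ in (7) gives $D(\alpha,\beta)\ge2-2\langle b_\alpha,b_\beta\rangle_{\mathcal H}=\|e\|_{\mathcal H}^2$. By symmetry, $X\ge\|e\|_{\mathcal H}^2$.

The kernel is $C^2$. With $r=|x-y|$, its gradient in $x$ has norm $re^{-r}$, and the eigenvalues of its Hessian are among $(r-1)e^{-r}$ and $-e^{-r}$. So $|\nabla_xk|\le k$ and $\|\nabla_x^2k\|_{\rm op}\le k$. By (1), each $b\in\{b_\alpha,b_\beta\}$ satisfies $|\nabla b|\le b$ and $-2I\preceq\nabla^2\log b\preceq I$. Consequently
$$\nabla^2u\preceq3I,\qquad|\nabla u|=\frac{|\nabla e-e\,\nabla\log b_\alpha|}{b_\beta}\le\frac{|\nabla e|+|e|}{b_\beta}.$$

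Let $\mu=\beta/b_\beta$. By (1), the measure $\pi=k\cdot\mu\otimes\mu$ has both marginals equal to $\beta$. For a vector field $v\in L^2(\beta)$, the reproducing property for derivatives gives
$$\Big(\int v\cdot\nabla e\,d\mu\Big)^2\le\|e\|_{\mathcal H}^2\iint v(x)^\top\nabla_x\nabla_yk(x,y)\,v(y)\,d\mu(x)\,d\mu(y).$$
Since $\nabla_x\nabla_yk=-\nabla_x^2k$, the double integral is at most $\int|v(x)||v(y)|\,d\pi\le\|v\|_{L^2(\beta)}^2$. Therefore $\|\nabla e/b_\beta\|_{L^2(\beta)}\le\|e\|_{\mathcal H}$. The same argument without derivatives gives $\|e/b_\beta\|_{L^2(\beta)}\le\|e\|_{\mathcal H}$. Thus $\|\nabla u\|_{L^2(\beta)}\le2\sqrt X$.

Taylor's formula along an optimal coupling now gives
$$X\le2\sqrt X\,W_2+\tfrac32W_2^2\le\tfrac12X+\tfrac72W_2^2 .$$
Hence $D(\alpha,\beta)\le2X\le14W_2^2$. $\blacksquare$

### A.3 The multiscale loss: Proof of Proposition 3

At every scale, $b_\beta\le1$ because $b_\beta$ is a unit vector and $k(x,x)=1$. By (1), $b_\beta$ is then at least the minimum of the kernel on $\mathcal Y\times\mathcal Y$. So on $\mathcal Y$,
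$$0\le-\nabla\Omega_j(\beta)\le2^{j+1}\sqrt d .\tag{8}$$
The series for $\Omega_a$ and its gradient therefore converge uniformly. It follows that $\Omega_a$ is continuous, strictly convex and differentiable, with Bregman divergence $D_a$.

Since $D_a\ge0$, the maximum in (2) for $f_\beta$ is attained at $\beta$. Hence $\psi(f_\beta)=\beta$ and $H=-\Omega_a$. For any $f$, with $\beta=\psi(f)$,
$$\mathcal E(\alpha,f)=D_a(\alpha,\beta)+\langle\alpha-\beta,\nabla\Omega_a(\beta)-f\rangle .$$
The last term is nonnegative by first-order optimality of $\beta$, and it vanishes for $f=f_\beta$. Proposition 2, applied after dilation by $2^j$, gives $D_j\le14\cdot4^jW_2^2$. So $D_a\le W_2^2$.

**A multiplier bound.** Let $\nu=d+3$. The Sobolev norm of order $\nu$ of $g$ is the $L^2$ norm of the tensor $(1,\nabla)^{\otimes\nu}g$. By Leibniz's rule, the right side below bounds multiplication by $\phi$ in that norm, and also in $L^2$. By interpolation,
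$$\|\phi\|_{\rm mult}\le\sum_{p=0}^\nu\binom\nu p\sup_x|\nabla^p\phi(x)|,\tag{9}$$
where $|\cdot|$ is the Hilbert–Schmidt norm.

Let $G_\sigma$ be convolution with $\mathcal N(0,\sigma^2I)$. Bessel's inequality for Hermite polynomials gives $|\nabla^pG_\sigma v|\le\sqrt{p!}\,\sigma^{-p}\|v\|_\infty$. With (9), this yields $\|G_\nu v\|_{\rm mult}\le\sum_p(p!)^{-1/2}\|v\|_\infty\le4\|v\|_\infty$. Put $\sigma_j=\nu2^{-j}$. After dilation, Proposition 2 gives
$$|\langle\alpha-\beta,G_{\sigma_j}v\rangle|\le8\|v\|_\infty\sqrt{D_j(\alpha,\beta)} .$$

**Summation.** Let $\phi$ be 1-Lipschitz on $\mathbb R^d$ with $|\phi|\le\sqrt d$. Such functions suffice in the dual formula for $W_1$. Write
$$\phi=G_{\sigma_0}\phi+\sum_{j=1}^LG_{\sigma_j}\big(\phi-G_{\sqrt3\sigma_j}\phi\big)+\big(\phi-G_{\sigma_L}\phi\big).$$
Since $\|\phi-G_\sigma\phi\|_\infty\le\sigma\sqrt d$,
$$W_1(\alpha,\beta)\le8\sqrt{3d}\,\nu\sum_{j\le L}2^{-j}\sqrt{D_j(\alpha,\beta)}+2\sqrt d\,\nu\,2^{-L}.\tag{10}$$
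Cauchy–Schwarz and $8\sqrt{42}\le52$ give (3). $\blacksquare$

### A.4 Heat flow on the cascade: Proof of Lemma 1

**Positivity.** We show by induction that $A_j$ is positive, has degree at most $2\lambda_j$, and satisfies $|A_j^{(p)}|\le(2\lambda_j)^pA_j$ for all $p\ge0$. Assume this for $j-1$. Since $8/\Lambda\le\frac14$, summing the series in $R_j$ and using Leibniz's rule gives
$$|\Delta_j^{(p)}|\le\tfrac13(\lambda_j+2\lambda_{j-1})^pA_{j-1}.$$
In particular,
$$|\Delta_j|\le\tfrac13A_{j-1},\tag{11}$$
so $A_{j-1}\le\frac32A_j$. For $p\ge1$ we obtain
$$|A_j^{(p)}|\le\tfrac32\big(\tfrac1\Lambda+\tfrac13\big)(2\lambda_j)^pA_j\le(2\lambda_j)^pA_j .$$
The frequencies of $\Delta_j$ lie within $2\lambda_{j-1}$ of $\pm\lambda_j$. This closes the induction and shows that every $A_j$ has mean one.

**Regularity.** Consider the strictly positive trigonometric polynomials of mean one and degree at most $2\lambda_L$. They form a relatively open convex set of finite dimension, on which $H$ induces a finite concave function. That function is Lipschitz on the compact convex subset $\{A\ge(2/3)^L\}$, which contains every $A_L[z]$.

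By (4), $A_L[z]$ is affine in each $z_j$ when the others are fixed. So $z\mapsto H(\alpha[z])$ is measurable and concave in each $z_j$, and $\Gamma$ is Lipschitz.

**Translations and heat flow.** By induction on the level, $A_L[z](x+h)=A_L[z^h](x)$, where $z_j^h=e^{i\lambda_jh}z_j$. Let $h\sim\mathcal N(0,4t)$, so that averaging over $h$ is the operator $e^{2t\partial^2}$. On trigonometric polynomials,
$$e^{2t\partial^2}\big(e^{i\lambda_jx}B\big)=e^{i\lambda_jx}\,e^{-2t\lambda_j^2}\,e^{it\lambda_j^2U_j}\,e^{2t\partial^2}B .$$
Multiplying the series $\sum_pw_pU_j^p$ by $U_j$ replaces $w$ by its shift $Sw=(0,w_0,w_1,\dots)$. A second induction therefore gives $\mathbb E_h\,\alpha[z^h]=\alpha[\tilde z]$, where
$$\tilde z_j=e^{-2t\lambda_j^2}\,e^{it\lambda_j^2S}z_j=e^{-t\lambda_j^2}\,\mathbb E_P\big[(iS)^Pz_j\big],\qquad P\sim\mathrm{Poisson}(t\lambda_j^2).\tag{12}$$

**Comparison.** Take $z_j=s_j\xi_j$. For each $h$, the family $z^h$ has the law of $z$, and $W_\infty(\alpha[z^h],\alpha[z])\le|h|/\pi+\eta$. Apply (6) conditionally on $z$, with $\beta=\alpha[z]$, and then average over $z$:
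$$\mathbb EH(\alpha[\tilde z])\le\Gamma(s)+\mathbb E\big(|h|/\pi+\eta\big)^2\le\Gamma(s)+(\sqrt t+\eta)^2 .$$

For fixed $p$, the sequence $(iS)^p\xi_j$ has the law of $\xi_j$ with its first $p$ entries set to zero. The latter is a conditional expectation of $\xi_j$. Let $g(w)$ be the value of $H(\alpha[\,\cdot\,])$ with $e^{-t\lambda_j^2}s_jw$ in position $j$ and the other positions fixed. Two uses of Jensen's inequality give
$$\mathbb E\,g\big(\mathbb E_P(iS)^P\xi_j\big)\ge\mathbb E\,g\big((iS)^P\xi_j\big)\ge\mathbb E\,g(\xi_j).$$
The levels are independent, so we can apply this to (12) one level at a time. We obtain $\mathbb EH(\alpha[\tilde z])\ge\Gamma\big((e^{-t\lambda_j^2}s_j)_j\big)$. $\blacksquare$

### A.5 Independent phase shifts: Proof of Lemma 2

**Step 1: reduction to a distance estimate.** Set $\theta_j=\arccos s'_j$ for $j\in I$ and $\theta_j=0$ otherwise. For $j\in I$ we have $\tau\lambda_j\le1$, so
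$$\rho_j:=\frac{\sin\theta_j}{\lambda_j}\in[0.9\,\tau,\,1.5\,\tau],\qquad|e^{i\theta_j}-1|\le\sqrt2\,\tau\lambda_j .$$
Let $\epsilon_j$ be independent uniform signs, independent of $\xi$. Set $z_j=s_j\xi_j$ and $z_j^\pm=e^{\pm i\epsilon_j\theta_j}z_j$. Write $A_j,\Delta_j$ and $A_j^\pm,\Delta_j^\pm$ for the corresponding cascades, and $\alpha^\pm=\alpha[z^\pm]$.

Both $z^+$ and $z^-$ have the law of $z$. Since $A_L$ is affine in each level, $\mathbb E_\epsilon\,\alpha^\pm=\alpha[(s'_j\xi_j)_j]$. Concavity of $H$ and (5) give
$$\Gamma(s')-\Gamma(s)\ge\mathbb E\,J(\alpha^+,\alpha^-)\ge\tfrac12\,\mathbb E\,\zeta\big(W_1(\alpha^+,\alpha^-)/2\big).$$
Let $W$ be the $W_1$-distance between the two measures before rounding. Rounding changes it by at most $\eta$. It thus suffices to prove
$$\mathbb P(W\ge c_0m\tau)\ge c_0 .\tag{13}$$

**Step 2: the primitive is close to a martingale transform.** Let $\partial^{-1}$ denote the primitive of mean zero, and let $\Phi=\partial^{-1}(A_L^+-A_L^-)$. For $B$ of degree at most $2\lambda_{j-1}$, Bernstein's inequality reads $\|B'\|_1\le2\lambda_{j-1}\|B\|_1$. Moreover,
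$$\partial^{-1}\big(e^{i\lambda_jx}B\big)=\frac{e^{i\lambda_jx}}{i\lambda_j}\sum_{p\ge0}\Big(\frac{i\partial}{\lambda_j}\Big)^pB .$$
It follows that
$$\|R_j(w)B\|_1\le\frac{\|w\|_\infty\|B\|_1}3,\qquad\Big\|\partial^{-1}R_j(w)B-\frac{R_j(-iw)B}{\lambda_j}\Big\|_1\le\frac{\|w\|_\infty\|B\|_1}{\Lambda\lambda_j}.\tag{14}$$

Let $e_j=\|A_j^+-A_j\|_1+\|A_j^--A_j\|_1$. By (4), (14) and $\|A_{j-1}\|_1=1$,
$$e_j\le\tfrac43e_{j-1}+\tau\lambda_j\mathbf 1_{j\in I}.$$
Dividing by $\lambda_j$ and summing gives $\sum_je_j/\lambda_j\le2m\tau$. Now decompose
$$\Delta_j^+-\Delta_j^-=R_j(z_j^+-z_j^-)A_{j-1}+R_j(z_j^+)(A_{j-1}^+-A_{j-1})-R_j(z_j^-)(A_{j-1}^--A_{j-1}).$$

By (14), the primitives of the last two terms have total norm at most $e_{j-1}/(2\lambda_j)$. Summed over $j$, this is at most $m\tau/\Lambda$.

The first term vanishes outside $I$. For $j\in I$ we have $z_j^+-z_j^-=2i\epsilon_j\sin\theta_j\,z_j$. By (14), its primitive is then $2\epsilon_j\rho_j\Delta_j$, up to an error of norm at most $3\tau/\Lambda$. Therefore
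$$\Big\|\Phi-2\sum_{j\in I}\epsilon_j\rho_j\Delta_j\Big\|_1\le\frac{4m\tau}\Lambda .\tag{15}$$
Together with (11), this also gives $\|\Phi\|_1\le2m\tau$.

**Step 3: the transform has size $m\tau$.** We use the reverse $L\log L$ argument of Gundy (1969). Fix $x\in\mathbb T$. The sequence $A_j(x)$ is a positive martingale of mean one for the filtration generated by the $\xi_j$. For $j\in I$,
$$\mathbb E\big[\Delta_j(x)^2\,\big|\,\xi_1,\dots,\xi_{j-1}\big]=\frac1{32}\sum_p\big(U_j^pA_{j-1}(x)\big)^2\ge\frac{A_{j-1}(x)^2}{32}.$$
Condition on $\xi_1,\dots,\xi_m$. Put $M_i=A_{m+i}(x)/A_m(x)$ for $0\le i\le m$, and $M^*=\max_iM_i$. For $|v|\le\frac13$ we have $(1+v)\log(1+v)\ge v+\frac38v^2$. By (11), each step therefore increases $\mathbb E[M_i\log M_i]$ by at least $3/256$.

For $u\ge1$, stop $M$ when it first exceeds $u$. By (11) its value is then at most $\frac43u$, so
$$\mathbb E[M_m\mathbf 1_{M^*>u}]\le\tfrac43\,u\,\mathbb P(M^*>u).$$
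Divide by $u$ and integrate over $[1,\infty)$:
$$\tfrac43\,\mathbb E(M^*-1)\ge\mathbb E[M_m\log M^*]\ge\mathbb E[M_m\log M_m]\ge\tfrac{3m}{256}.$$
Multiplying by $A_m(x)$ and removing the conditioning gives $\mathbb E\max_{j\in I}|A_j(x)-A_m(x)|\ge m/128$.

Davis's inequality (1970) bounds the expected maximal modulus of a martingale started at zero by a universal multiple of its expected square function. With Khintchine's inequality, we obtain
$$\mathbb E\Big|\sum_{j\in I}\epsilon_j\rho_j\Delta_j(x)\Big|\ge\frac{0.9\,\tau}{\sqrt2}\,\mathbb E\Big(\sum_{j\in I}\Delta_j(x)^2\Big)^{1/2}\ge c_1m\tau .$$
Here $c_1\in(0,1)$ is universal, and in particular independent of $\Lambda$. Fix an integer $\Lambda\ge\max(32,4/c_1)$. Then (15) gives $\mathbb E\|\Phi\|_1\ge c_1m\tau$.

**Step 4: folding.** On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence
$$W=\frac1{2\pi}\int_0^1|\Phi(\pi y)-\Phi(-\pi y)|\,dy\le\frac{\|\Phi\|_1}\pi\le m\tau .$$
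The process $\Phi$ is stationary, because translating it by $h$ amounts to multiplying each $\xi_j$ by $e^{i\lambda_jh}$. Each of its paths has mean zero. Therefore
$$2\pi\,\mathbb EW=\mathbb E\int_0^1|\Phi(2\pi y)-\Phi(0)|\,dy\ge\mathbb E|\Phi(0)|=\mathbb E\|\Phi\|_1\ge c_1m\tau .$$
These two bounds on $W$ give (13) with $c_0=c_1/4\pi$. $\blacksquare$

### A.6 Characterization: Proof of Theorem 1

The implication (ii) ⇒ (i) follows from $W_2\le W_\infty$.

**(i) ⇒ (iii).** Absorb $c$ into $\zeta$. Fix an integer $B$, let $L=2^{B+1}$, and consider the blocks $I_b=\{2^b+1,\dots,2^{b+1}\}$ for $0\le b\le B$. For $t\in[0,\infty)^{B+1}$, let $F(t)=\Gamma(s)$, where $s_1=0$ and $s_j=e^{-t_b\lambda_j^2}$ for $j\in I_b$.

The function $F$ is Lipschitz. Lemma 1 gives $F(t+u\mathbf 1)-F(t)\le u$ for $u\ge0$, so $\sum_b\partial_bF\le1$ almost everywhere.

Choose any $\tau_b\in(0,\Lambda^{-2^{b+1}}]$, and average this inequality over the box $\prod_b[0,\tau_b^2]$. In the $b$-th term, integrate in $t_b$ first and apply Lemma 2 with $m=2^b$. This gives
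$$\sum_{b\le B}\frac{c_0}{2\tau_b^2}\,\zeta\big(c_02^{b-1}\tau_b\big)\le1 .$$
With $r_b=c_02^{b-1}\tau_b$, this reads
$$\sum_{b\le B}4^b\,\frac{\zeta(r_b)}{r_b^2}\le\frac8{c_0^3}.$$

Let $j_0$ be an integer with $2^{-j_0}\le c_0/(2\Lambda^2)$. Then every choice of $r_b\in(0,2^{-j_02^b}]$ is allowed. Taking suprema and letting $B\to\infty$, we get $\sum_b4^b\omega_{j_02^b}\le8/c_0^3$. Since $\omega_j$ is nonincreasing,
$$\sum_{j\ge j_0}j\,\omega_j\le2j_0^2\sum_b4^b\omega_{j_02^b}<\infty .$$
The terms with $j<j_0$ are finite because $\omega_{j_0}$ is finite and $\zeta$ is locally bounded.

**(iii) ⇒ (ii).** Replace $\omega_j$ by $\omega_j+2^{-j}$, so that it is positive, and set
$$a_j=\frac1Z\sum_{i\ge j/4}\omega_i,\qquad Z=\sum_{i\ge0}(4i+1)\,\omega_i<\infty .$$
These weights sum to one. For $i\ge1$ and $j\le2i$ we have $a_j\ge i\omega_i/(2Z)$. Hence $\sum_{j\le2i}a_j^{-1}\le6Z/\omega_i$.

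Let $K=52\sqrt d\,(d+3)$, choose $i_0\ge1$ with $2^{i_0}\ge4K$, and let $r=W_1(\alpha,\beta)$. Suppose first that $2^{-i-1}<r\le2^{-i}$ with $i\ge i_0$. Then $K2^{-2i}\le r/2$, and (3) with $L=2i$ gives
$$D_a(\alpha,\beta)\ge\frac{\omega_i\,r^2}{24ZK^2}\ge\frac{\zeta(r)}{24ZK^2}.$$
If $r>2^{-i_0}$, then (3) with $L=2i_0$ bounds $D_a$ below by a positive constant, while $\zeta(r)\le\zeta(\sqrt d)$. So $D_a\ge c\,\zeta(W_1)$ for some $c>0$. Proposition 3 gives the remaining claims. $\blacksquare$

### A.7 Grids: Proof of Theorem 2

**Lower bound.** A $W_2$-stable loss of distortion $\kappa$ is $W_\infty$-stable and $\zeta$-calibrated with $\zeta(r)=r^2/\kappa$. Take
$$m=\Big\lfloor\frac{\log n}{2\log\Lambda}\Big\rfloor,\qquad L=2m,\qquad\tau=\eta=\frac1n,$$
and $s_j=0$ outside $I$. When $m\ge1$, Lemma 1 with $t=\tau^2$ and Lemma 2 give
$$\frac{c_0\,(c_0m-1)_+^2}{8\kappa n^2}\le\frac4{n^2}.$$
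This proves the claim for $n$ above a universal threshold. For smaller $n$ it suffices that $\kappa\ge1$, which follows by testing both properties on two Dirac masses.

**Upper bound.** Let $L=\lceil\log_2n\rceil$, and consider the remainder $v=\phi-G_{\sigma_L}\phi$ from §A.3. Fix a smooth $\chi$ supported in the open ball of radius $\frac12$, with $\chi(0)=1$. On the grid, $v$ coincides with
$$\sum_{y\in\mathcal Y_n}v(y)\,\chi\big(2^L(\cdot-y)\big).$$
These bumps have disjoint supports. So (9) and Proposition 2 at scale $L$ give $|\langle\alpha-\beta,v\rangle|\le K_d2^{-L}\sqrt{D_L}$. This replaces the last term of (10). Cauchy–Schwarz then yields $W_1^2\le K_d(L+1)^2D_a$, and Proposition 3 concludes. $\blacksquare$

### A.8 Oracle inequality: Proof of Proposition 4

We follow the standard route from an exponential moment bound to a variance bound (van Erven et al., 2015). Fix $\alpha,\beta$, let $y\sim\alpha$, and put $V_j=\nabla\Omega_j(\alpha)(y)-\nabla\Omega_j(\beta)(y)$. Then $\mathbb EV_j=D_j(\alpha,\beta)$, and $|V_j|\le2^{j+1}\sqrt d$ by (8). Also $\mathbb Ee^{-V_j/2}\le1$, because it is the inner product of the unit vectors $b_\alpha$ and $b_\beta$ at scale $j$.

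The inequality $e^{-v}-1+v\ge v^2/(2+|v|)$ now gives
$$\mathbb EV_j^2\le\big(4+2^{j+1}\sqrt d\big)\,\mathbb EV_j .$$
Since $\Omega_a^\star(f_\beta)=0$ for every $\beta$, the excess loss is
$$V=\ell(y,f_\beta)-\ell(y,f_\alpha)=\frac1{14}\sum_ja_j4^{-j}V_j .$$
By convexity, $|V|\le\sqrt d$ and $\mathbb EV^2\le\sqrt d\,\mathbb EV$. Both bounds survive averaging over $x$.

Let $\varepsilon=\log(2|\mathcal B|/\delta)/N$. Apply Bernstein's concentration inequality and a union bound. With probability at least $1-\delta$, for every predictor in $\mathcal B$ the empirical mean of $V$ differs from $\mathbb EV$ by at most $\frac12\mathbb EV+K_d\varepsilon$. On this event,
$$\mathbb E_xD_a(\alpha_x,\hat\beta_x)\le3\min_{\beta\in\mathcal B}\mathbb E_xD_a(\alpha_x,\beta_x)+4K_d\varepsilon .$$
Bound the right side using $D_a\le W_2^2$. Bound the left side from below using (3) with $L=\lceil\log_2N\rceil$, for which $\sum_{j\le L}a_j^{-1}=(L+1)^2$ and $2^{-L}\le1/N$. $\blacksquare$
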